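# On the Optimality of a Sequential Choice of k in Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

A nearest neighbor classifier can choose k separately for each observation, by examining the neighbors in order and stopping when the evidence for one class is strong enough. This article shows that such rules are essentially optimal among all classifiers. We describe a two-class problem on a metric space by its profile, the joint distribution of the local margin and the mass of the largest neighborhood that retains this margin. For every profile, we determine the minimax excess risk by an explicit formula, and we construct one sequential classifier, with no tuning parameter, that attains it for all profiles at once. These results hold up to absolute constants in the risk and the sample size, and an additive term of nearly parametric order. No logarithmic factor is lost in the main term, and no condition is imposed on smoothness, density or dimension. Examples show how powers of n, logarithms and iterated logarithms arise from the same formula.

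**Key Words:** Bayesian strength function; Excess risk; Margin condition; Minimax lower bound; Spatial adaptation; Stopping rule.

## 1. INTRODUCTION

The k-nearest neighbor rule (see, e.g., Cover and Hart 1967) labels an observation by a vote among the k closest training points. A large k is needed where the classes are almost equally likely, and a small k where the better class changes quickly. One dataset can contain regions of both kinds. For this reason, Ghosh (2007) proposed to examine the neighbors sequentially and to use the k that gives the winning class the largest Bayesian strength. He proved consistency, noted a resemblance to sequential testing, and left open the best choice of an upper bound $\beta_n$ for k. His proposal leads to a more basic question. For an arbitrarily heterogeneous distribution, when should a sequential rule stop, and can a classifier of some other kind do better?

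Later work gives partial answers. Chaudhuri and Dasgupta (2014) bounded the error of a fixed k in any metric space through an effective boundary. Their lower bound concerns the k-nearest neighbor rule only. Balsubramani, Dasgupta, Freund, and Moran (2019), whose work is the closest to ours, stop at the first k with a significant majority, in the spirit of Lepski (1990). They obtained upper bounds in terms of a local quantity called the advantage, with a logarithmic loss. Minimax rates for local choices of k are known for particular families defined by smoothness, margin and tail exponents (Gadat, Klein, and Marteau 2016; Cannings, Berrett, and Samworth 2020; Zhao and Lai 2021a,b). Puchkin and Spokoiny (2020) adapted to these exponents up to logarithmic factors, and global aggregation avoids such factors in homogeneous Hölder classes (see, e.g., Lecué 2007).

In this article, we answer the question without fixing a family. We attach a profile to every distribution, and we compete with the best classifier, of any kind, that is told this profile. Comparisons of this type have been used for estimating discrete distributions (Orlitsky and Suresh 2015; Valiant and Valiant 2016). Theorems 1 and 2 determine the minimax risk for every profile and show that a sequential rule attains it. Theorem 3 shows that the profile need not be known. The main work is the lower bound, which matches the upper bound for arbitrary profiles and already holds on the real line. To our knowledge, no such characterization was available before. All proofs are in the Appendix.

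## 2. DESCRIPTION OF THE METHODOLOGY

Let $P$ be the distribution of $(X,Y)$, where $X$ has law $\mu$ on a separable metric space and $Y\in\{-1,1\}$. Write $\eta(x)=E(Y\mid X=x)$ for the difference of the two posterior probabilities. If a classifier $d$ is built from independent observations from $P$, its average misclassification rate exceeds the Bayes risk by

$$\mathcal E_P(d)=\int|\eta(x)|\,\Pr\{d(x)\ne\operatorname{sign}\eta(x)\}\,\mu(dx).$$

Throughout, $n\ge3$, logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 Profile of a Classification Problem

Ties in distance are broken by independent uniform variables $\xi$ attached to the observations. If $D$ is the distance from $x$ to $X$, then

$$U_x=\mu\{x':\operatorname{dist}(x,x')<D\}+\xi\,\mu\{x':\operatorname{dist}(x,x')=D\}$$

is uniform on $[0,1]$. We call $\{U_x\le u\}$ the *neighborhood of mass $u$* of $x$. It is a ball together with a fraction of its boundary. Let $\bar\eta_x(u)=E(Y\mid U_x\le u)$ be the average of $\eta$ over it.

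Put $\theta_j=2^{-j}$ for $j\ge0$. A point $x$ has *level $j$* if $\theta_j/2<|\eta(x)|\le\theta_j$. Its *reach* is then

$$s(x)=\sup\{t\in[0,1]:\ \operatorname{sign}\eta(x)\,\bar\eta_x(u)\ge\theta_j/12\ \text{ for all }0<u\le t\}.$$

This is a pointwise version of the effective interior of Chaudhuri and Dasgupta (2014). A vote at $x$ needs about $\theta_j^{-2}$ neighbors, and it can safely use about $ns(x)$. The *profile* of $P$ is the sequence of functions

$$H^P_j(t)=\mu\{x:\ x\text{ has level }j,\ s(x)<t\},\qquad 0<t\le\infty .$$

The usual margin, smoothness and tail conditions give upper bounds on these functions. We will allow arbitrary upper bounds.

For a sequence $H=(H_j)$ of nonnegative nondecreasing functions on $(0,\infty]$, write

$$W_j=H_j(\infty),\qquad V_j=\theta_jW_j,\qquad \sigma_j=\min\Big\{1,\ 4\theta_j^{-1}\sum_{i\le j+3}V_i\Big\}.$$

We call $H$ an *envelope* if $\sum_jW_j\le1$ and $H_j(t)=W_j$ for $t>\sigma_j$. The second condition prevents $H$ from demanding more reach than its total margin can support.

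Every $P$ has its own envelope $\bar H^P$, obtained from $H^P$ by raising $H_j^P(t)$ to $W_j$ for $t>\sigma_j$. This changes the profile very little. At a point of level $j$ with reach $s$, we have $s\theta_j/12\le\sum_{i\le j+3}V_i+s\theta_j/16$. Hence $s\le12\sigma_j$, and

$$H_j^P(t)\le\bar H_j^P(t)\le H_j^P(12t).$$

Let $\mathcal P(H)$ be the class of all distributions $Q$, on any separable metric space, with $H_j^Q\le H_j$ for every $j$. As in the margin condition of Audibert and Tsybakov (2007), the set $\{\eta=0\}$ is unrestricted. Define

$$R_n(H)=\inf_d\ \sup\{\mathcal E_Q(d):\ Q\in\mathcal P(H),\ Q\text{ on the real line}\}.$$

The infimum is over all classifiers based on $n$ observations. They may be randomized and may depend on $H$.

### 2.2 Sequential Nearest Neighbor Classifier

Let $\bar Y_k(x)$ be the mean label of the $k$ nearest neighbors of $x$. A *schedule* is a sequence $k_0\le k_1\le\cdots$ in $\{1,\ldots,n\}\cup\{\infty\}$. Its sequential classifier stops at the first stage $j$ such that

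$$k_j<\infty\quad\text{and}\quad|\bar Y_{k_j}(x)|\ge\theta_j/24,$$

and returns the majority label among these $k_j$ neighbors. If there is no such stage, it returns $1$.

Under the uniform prior, Ghosh's strength for a class with $g$ of the $k$ votes is $\Pr\{\operatorname{Bin}(k+1,1/2)\le g\}$, which increases with $g$. So the rule stops when the strength of the leading class first reaches a level that depends on the stage. Section 4.3 shows why we use the first crossing in place of the maximum.

### 2.3 Minimax Properties of the Misclassification Rate

For $\nu>0$, define

$$\Phi_\nu(H)=\inf_{0<t_0\le t_1\le\cdots\le\infty}\ \sum_{j\ge0}\theta_j\Big[H_j(t_j)+W_j\min\Big\{1,\ \sum_{i\le j}e^{-\nu t_i\theta_i^2}\Big\}\Big].\tag{1}$$

Here $t_j$ stands for the mass of the neighborhood examined at stage $j$. The first term gives up the points whose reach is too short for their stage. The second accounts for a misleading vote at that stage or at any earlier one. Note that $\Phi_\nu(H)$ decreases in $\nu$ and increases in $H$.

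**Theorem 1.** *For every envelope $H$, the sequential classifiers $d$ based on $n$ observations satisfy*

$$\inf_{\text{schedules}}\ \sup_{P\in\mathcal P(H)}\mathcal E_P(d)\le2\,\Phi_{n/5000}(H).$$

*In particular, $R_n(H)\le2\Phi_{n/5000}(H)$.*

A general classifier could pool information across space, use the actual distances, or exploit knowledge of $\mu$. The next theorem shows that none of this improves on (1) in the worst case. Its remainder term is

$$\rho_n(H)=\inf_{0<t\le1}\Big\{t\sum_{j:\,\theta_j\le t}W_j+\frac{\log^2n}{nt}\Big\}.$$

**Theorem 2.** *For every envelope $H$,*

$$\Phi_{128n}(H)\le C\{R_n(H)+\rho_n(H)\}.$$

*This remains true if the supremum in $R_n(H)$ is restricted to distributions with one suitably chosen, known marginal $\mu$.*

The proof hides small islands of one class inside regions of the other. A linear program decides how many islands of each size to put in regions of each level. Its optimal solution yields both a schedule and a prior distribution on $\mathcal P(H)$, and the cost of the schedule is controlled by the average excess risk that this prior forces.

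## 3. DATA ANALYTIC IMPLEMENTATION: CHOICE OF THE SCHEDULE

Given $N$ observations, use the first $m=\lfloor N/2\rfloor$ as neighbors, and put $L=\lceil\log_2m\rceil$. Consider the schedules whose finite entries are powers of two and for which $k_j=\infty$ when $j>L$. Since schedules are monotone, there are at most $\binom{2L+2}{L+1}\le16m^2$ of them. Let $\hat d_N$ be the corresponding classifier with the fewest errors on the remaining observations. It has no tuning parameter, needs no bound $\beta_n$, and can be computed in polynomial time.

Define

$$\rho_n(P)=\inf_{0<t\le1}\Big\{t\,\mu(|\eta|\le t)+\frac{\log^2n}{nt}\Big\}.$$

This is always at most $2\log n/\sqrt n$. Under the margin condition $\mu(|\eta|\le t)=O(t^\alpha)$, it is $O\{(\log^2n/n)^{(1+\alpha)/(2+\alpha)}\}$, which is the parametric rate up to logarithms.

**Theorem 3.** *For every $P$ on every separable metric space, and every $N\ge6$,*

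$$\mathcal E_P(\hat d_N)\le4\,\Phi_{m/5000}(H^P)+C\rho_N(P).\tag{2}$$

*Consequently, there is an absolute constant $C$ such that, whenever $N\ge Cn$,*

$$\mathcal E_P(\hat d_N)\le C\{R_n(\bar H^P)+\rho_n(P)\}\quad\text{for every }P,\tag{3}$$

$$\sup_{P\in\mathcal P(H)}\mathcal E_P(\hat d_N)\le C\{R_n(H)+n^{-1/2}\log n\}\quad\text{for every envelope }H.\tag{4}$$

Thus, apart from the remainder, knowledge of the profile and the freedom to use any classifier are together worth only a constant factor.

In $\mathbb R^d$, the Besicovitch differentiation theorem gives $s(x)>0$ for almost every $x$ with $\eta(x)\neq0$. Taking $t_j=N^{-1/2}$ in (1) and using dominated convergence, we see that $\hat d_N$ is universally consistent.

Some remainder is unavoidable in (3), and its worst-case size is correct up to the logarithm.

**Theorem 4.** *For every integer $K\ge1$, there is $c>0$ such that the following holds for infinitely many $n$. For every classifier $d$ based on $Kn$ observations, some $P$ with a two-point marginal satisfies*

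$$\mathcal E_P(d)\ge K R_n(\bar H^P)+c\,n^{-1/2}.$$

## 4. ILLUSTRATIVE EXAMPLES

### 4.1 Spatially Varying Smoothness

Let $\alpha,b,q>0$. Suppose that $\mu(|\eta|\le t)=O(t^\alpha)$ and that

$$|\bar\eta_x(u)-\eta(x)|\le A(x)u^b,\qquad \mu(A>z)=O(z^{-q}).\tag{5}$$

A point of level $j$ with $s(x)<t\le1$ has $A(x)>\theta_jt^{-b}/3$. Therefore $H_j^P(t)$ is at most a constant multiple of

$$h_j(t)=(1-2^{-\alpha})\min\{\theta_j^\alpha,\ (t^b/\theta_j)^q\}.$$

Let $H$ be the envelope obtained by raising $h_j(t)$ to $h_j(\infty)$ for $t>\sigma_j$.

**Corollary 1.** *Suppose that $\alpha(bq-1)<q$. Then $R_n(H)\asymp\psi_n$, where*

$$\psi_n=\begin{cases}n^{-b(1+\alpha)/(1+2b+\alpha/q)}&\text{if }q(1+2b)>1,\\[2pt](\log n/n)^{bq}\log n&\text{if }q(1+2b)=1,\\[2pt](\log n/n)^{bq}&\text{if }q(1+2b)<1.\end{cases}$$

*Moreover, $\mathcal E_P(\hat d_n)=O(\psi_n)$ for every $P$ satisfying the margin condition and (5).*

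Hölder smoothness $\beta\le1$ in $\mathbb R^d$, with the minimal mass condition and tail exponent $p$ of Gadat, Klein, and Marteau (2016), gives (5) with $b=\beta/d$ and $q=p/b$. In the first regime, Puchkin and Spokoiny (2020) obtained the rate $\psi_n$ with $\log^2n/n$ in place of $1/n$. Corollary 1 removes that loss for two classes. In the other regimes, it shows that no classifier avoids the logarithms over $\mathcal P(H)$. The change of regime resembles the one known in wavelet estimation (Donoho, Johnstone, Kerkyacharian, and Picard 1995).

### 4.2 Many Scales of Equal Difficulty

The inner sum in (1) cannot be replaced by its largest term. Let $a=16^{-J}$. For $1\le j\le J$, take $W_j=2^{j-J-1}$ and $H_j(t)=W_j\mathbf 1\{t>a\theta_j^{-2}\}$, and leave the other levels empty. Put $V=\sum_jV_j=J2^{-J-1}$. If the level of each query were revealed, $O(1/a)$ observations would bring the excess risk below any fixed fraction of $V$.

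The choice $t_j=a\theta_j^{-2}$ gives $\Phi_\nu\le V(J+1)e^{-\nu a}$. Conversely, suppose that $\nu a\le\log J$. A level with $t_j>a\theta_j^{-2}$ costs $V/J$, and the $g$th of the remaining levels costs at least $(g/J)(V/J)$. Hence $\Phi_\nu\ge V/2$.

For $n\asymp a^{-1}\log J$, the remainder is $o(V)$. By Theorems 1 and 2, the sample size needed to bring the minimax excess risk below a small fixed fraction of $V$ has exact order $a^{-1}\log\log(1/a)$. This parallels the iterated logarithm found by Farrell (1964) for sequential tests of the sign of a mean.

### 4.3 A Mixture of Two Datasets

Ghosh (2007) motivated adaptive choice by mixtures of datasets that need different values of k. Such a mixture can defeat every fixed k. It can also defeat strength maximization over $k\le\beta_n$, because strong distant evidence overrides sufficient nearby evidence. In the next result, the strength uses the uniform prior, and ties between classes are broken by a fair coin.

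**Theorem 5.** *There is $c>0$ such that, for all large $n$, some distribution $P$ on a Euclidean space has the following properties. The k-nearest neighbor rule for every $k$, and the maximum strength rule for every $\beta_n$, have excess risk at least $c/\log n$, whereas $\mathcal E_P(\hat d_n)\le C\log^3n/n$.*

## 5. CONCLUDING REMARKS

For two classes, and for everything that the profile records, a sequential choice of k is as good as any method of classification, up to constants and the stated remainder. The best stopping levels depend on the whole distribution through (1), and they can be learned from the data.

The benchmark is a worst case over a profile class. A particular distribution may have further structure, such as higher-order smoothness or a link between reach and density, that another method can exploit. Our constants are large and have not been optimized, and we make no empirical claim. The corresponding characterization for more than two classes is left open.

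## APPENDIX

**Proof of Theorem 1:** Let $x$ have level $j$. Assume $\eta(x)>0$; the other case is symmetric. We first use a conditioning argument from Chaudhuri and Dasgupta (2014). Suppose that $2k\le ns(x)$. The $(k+1)$st smallest value of $U_x$ in the sample exceeds $s(x)$ with probability

$$\Pr\{\operatorname{Bin}(n,s(x))\le k\}\le e^{-ns(x)/8}\le e^{-k/4}.$$

Given that it equals $u\le s(x)$, $\bar Y_k(x)$ is an average of $k$ independent signs with mean $\bar\eta_x(u)\ge\theta_j/12$. By Hoeffding's inequality,

$$\Pr\{\bar Y_k(x)\le\theta_j/12-\delta\}\le2e^{-k\delta^2/2},\qquad0<\delta\le1/24.\tag{A.1}$$

Fix a sequence $(t_i)$ as in (1). If $t_i\le1$, let $k_i$ be the largest power of two not exceeding $\max(1,nt_i/2)$. Otherwise put $k_i=\infty$. We claim that if $s(x)\ge t_j$, the error probability at $x$ is at most

$$2\min\Big\{1,\ \sum_{i\le j}e^{-nt_i\theta_i^2/5000}\Big\}.$$

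If $nt_i<2$ for some $i\le j$, this bound exceeds one. Otherwise $nt_i/4<k_i\le ns(x)/2$ for all $i\le j$. An error requires a negative stop before stage $j$, or $\bar Y_{k_j}(x)<\theta_j/24$. In either case, $\bar Y_{k_i}(x)\le\theta_j/12-\theta_i/24$ for some $i\le j$. The claim follows from (A.1), since $8\cdot24^2<5000$.

The points of level $j$ with $s(x)<t_j$ contribute at most $\theta_jH_j(t_j)$ to the excess risk. Summing over $j$ proves the theorem. Note that we used only the inequalities $H_j^P\le H_j$, and only stages $0,\ldots,j$ for points of level $j$. □

**Proof of Theorem 2:** Fix $t\in(0,1]$, and let $\rho$ be the expression minimized in $\rho_n(H)$, evaluated at $t$. We show that $\Phi_{128n}(H)\le C\{R_n(H)+\rho\}$. Taking every $t_j=\infty$ gives $\Phi_{128n}(H)\le\sum_jV_j\le1$. So we may assume that $1/n\le t<1$ and that some $V_j$ is positive.

Put $\nu=32n$. Define $J$ by $\theta_{J+1}\le t<\theta_J$, and let $\bar r$ be the least integer with $2^{\bar r}\ge\log n$. Then $J<\log_2n$ and $2^{\bar r}<2\log n$.

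*Step 1: A linear program.* A *type* is a pair $(j,r)$ with $0\le j\le J$ and $0\le r\le\bar r$. For all $r\geq 0$, put

$$p_{jr}=\frac{2^r}{\nu\theta_j^2},\qquad I_{ijr}=\nu p_{jr}\max(\theta_i,\theta_j)^2=2^r4^{(j-i)_+}.$$

Let $v_{j0}=\theta_jH_j(p_{j0})$, and let $v_{jr}=\theta_j\{H_j(p_{jr})-H_j(p_{j,r-1})\}$ for $r\ge1$. Choose numbers $y_{ijr}\ge0$, indexed by levels $i\le J$ and types $(j,r)$, to maximize $T=\sum y_{ijr}$ subject to

$$y_{ijr}\le V_ie^{-2I_{ijr}},\qquad\sum_iy_{ijr}\le v_{jr},\qquad\sum_{j,r}y_{ijr}\le V_i.\tag{A.2}$$

We first prove that

$$\Phi_{128n}(H)\le14T+C\rho.\tag{A.3}$$

The argument follows the familiar passage from a maximal matching to a vertex cover.

Call a type *closed* if its constraint in (A.2) is an equality, and *open* otherwise. Do the same for levels, using the third constraint. The sum of $v_{jr}$ over closed types is at most $T$, and so is the sum of $V_i$ over closed levels. If $i$ and $(j,r)$ are both open, maximality forces $y_{ijr}=V_ie^{-2I_{ijr}}$. Apply this with $i=j$ and $r=0$. Since $v_{j0}\le V_j$, we obtain $\sum_jv_{j0}\le(2+e^2)T$.

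Let $r_j$ be the least $r\ge1$ for which $(j,r)$ is open, with $r_j=\bar r+1$ if there is none. Define a nondecreasing sequence by

$$t_h=\min_{h\le j\le J}p_{j,r_j-1}\quad(h\le J),\qquad t_h=\infty\quad(h>J).$$

Then

$$\sum_{j\le J}\theta_jH_j(t_j)\le\sum_{j\le J}\sum_{r<r_j}v_{jr}\le(3+e^2)T.$$

If $h\le i\le J$ and the minimum defining $t_h$ is attained at $j$, then $4\nu t_h\theta_h^2=2I_{ijr_j}4^{\min(i,j)-h}$. Grouping the indices $h$ by this $j$ gives

$$V_i\sum_{h\le i}e^{-4\nu t_h\theta_h^2}\le2\sum_{j\le J}V_ie^{-2I_{ijr_j}}.$$

For an open level $i$, a term in the last sum equals $y_{ijr_j}$ if $r_j\le\bar r$, and is at most $V_in^{-4}$ otherwise. So the open levels contribute at most $2T+2(J+1)n^{-4}$ to the second part of (1). The closed levels contribute at most $T$. The levels $j>J$ contribute at most $2\sum_{j>J}V_j\le2\rho$ to the two parts together. As $4\nu=128n$, this proves (A.3).

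It remains to prove $T\le C\{R_n(H)+\rho\}$. We construct a fixed marginal $\mu$ and a random function $\eta$.

*Step 2: Batches and their parameters.* Fix $i\le J$ and write $\theta=\theta_i$. Divide the types with $y_{ijr}>0$ into *batches*, according to the value of the triple $(r,\ (j-i)_+,\ j\bmod3)$. Within a batch, $I=I_{ijr}\geq 1$ is constant, and a type is identified by $j$. A batch with $j>i$ has only one type. The sum of $1/I$ over the batches of level $i$ is at most $2\cdot\frac43\cdot3=8$.

Consider one batch. Write

$$y_j=y_{ijr},\qquad y_*=\sum_jy_j,\qquad\phi_j=\max(\theta,\theta_j),\qquad p_j=\frac I{\nu\phi_j^2},\qquad m_j=\frac{8p_j\phi_j}\theta .$$

Thus $p_j=p_{jr}$. Call a number *dyadic* if it equals $2^z/\nu$ for an integer $z$. The numbers $p_j$ and $m_j$ are dyadic, and the $m_j$ of different types differ by factors of at least 8.

Put $\varepsilon=10^{-6}$. Let $M$ be the largest dyadic number, and $G_j$ the smallest dyadic number, such that

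$$\theta M\le\frac{V_i/I+y_*}{400},\qquad\frac{\theta_jp_jM}{G_j}\le\varepsilon y_j.$$

By (A.2), the sum of $M$ over the batches of level $i$ is at most $9W_i/400$.

Put $\pi_j=\theta_jp_j/(\theta G_j)$ and $\delta_j=m_j/G_j=8\cdot2^{(j-i)_+}\pi_j$. The definitions give $\pi_j\le800\varepsilon y_j/(V_i/I+y_*)$. Hence $\sum_j\pi_j\le800\varepsilon$ and $\pi_j\le800\varepsilon Ie^{-2I}$. Since $2^{(j-i)_+}\le I$, we conclude that

$$\sum_j\pi_j\le1,\qquad\pi_j\le e^{-I},\qquad\sum_j\delta_j\le6400\varepsilon<\frac1{35},\qquad\theta M\pi_j>\frac{\varepsilon y_j}2.\tag{A.4}$$

Discard the types with $G_j>M$, and any batch that becomes empty. A discarded type has $y_j<2\theta_jp_j/\varepsilon$. So the total amount discarded, over all levels and batches, is at most

$$\frac2\varepsilon(J+1)\sum_{j\le J}\sum_{r\le\bar r}\frac{2^r}{\nu\theta_j}\le\frac{C\log^2n}{nt}\le C\rho.\tag{A.5}$$

The retained types satisfy $p_j<m_j<G_j\le M$.

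*Step 3: The unit of a batch.* Let $h_0=\log_2(M/\min_jp_j)$. Spread mass $M$ uniformly over the points $\sum_{h=1}^{h_0}b_h4^{-h}$ with $b_h\in\{0,1\}$. We call this set the *tree*. A *cell* is obtained by fixing an initial segment of the digits. Two cells are nested or disjoint. If $x$ belongs to a cell, every point of that cell is strictly closer to $x$ than every other point of the tree.

Add two atoms at $-1$ and $1$, each with mass $9M$ and $\eta=\frac34\theta$. The tree and these atoms form a *unit of level $i$*, of mass $19M$.

For each retained $j$, call the cells of mass $G_j$ the *$j$-groups*. Independently over all groups, types and units, leave a $j$-group empty with probability $1/2$. Otherwise choose uniformly one of its cells of mass $p_j$, and call it a *$j$-island*. The cell of mass $m_j$ containing this island is its *moat*. On the tree, set

$$\eta(x)=\begin{cases}-\frac34\theta_j&\text{if $j$ is the least index such that $x$ lies in a $j$-island},\\0&\text{if $x$ lies in a moat but in no island},\\\frac34\theta&\text{otherwise.}\end{cases}$$

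The moats keep the islands from shortening the reach of positive points. More precisely, every outcome has the following three properties.

(a) *A point with $\eta=-\frac34\theta_j$ has level $j$ and reach at least $p_j$. Such points have total mass at most $\varepsilon y_j/\theta_j$.*

Indeed, $\eta\le-\frac34\theta_j$ throughout a $j$-island, and there are at most $M/G_j$ such islands.

(b) *If $\eta(x)>0$, the average of $\eta$ over any neighborhood of $x$ within the unit is at least $\theta/12$.*

(c) *The average of $\eta$ over any initial or final segment of the unit, including the whole unit, is at least $2\theta/3$.*

To prove these, note that a $j$-island contributes at most $\frac34\theta_jp_j\le\frac34\theta m_j/8$ to the integral of the negative part of $\eta$. By (A.4), this integral over the whole tree is at most $\frac34\theta M/280$. A segment that enters the tree contains one of the two atoms. Its average is therefore at least $\frac34\theta(9-\frac1{280})/10>2\theta/3$. This proves (c), and also (b) when $x$ is one of the atoms.

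Now let $x$ be a positive point of the tree, and let $D$ be a cell of mass $u$ containing it. Since $x$ lies in no moat, every moat meeting $D$ is a proper subcell of $D$, and has mass at most $u/2$. There are at most $1+u/G_j$ such moats of type $j$. Their masses, summed over all types, are therefore at most

$$\sum_{j:\,m_j\le u/2}m_j+u\sum_j\delta_j\le\frac87\cdot\frac u2+\frac u{35}=\frac35u.$$

A neighborhood of $x$ within the tree is either concentrated at $x$, or lies between such a cell $D$ and its parent, of mass $2u$. In the second case, apply the last bound to both cells. The integral of $\eta$ over the neighborhood is at least

$$\frac34\theta\Big(\frac25u-\frac18\cdot\frac65u\Big)=\frac{3\theta u}{16}.$$

Its average is thus at least $3\theta/32>\theta/12$. Larger neighborhoods in the unit only add mass with $\eta=\frac34\theta$. This proves (b).

*Step 4: Assembling the units.* Choose $J'\ge\max(J,2)$ so large that $\theta_{J'-2}\le4\sum_{i\le J'}V_i$. The units of level $i$ have total mass at most $19\cdot9W_i/400\le W_i/2$. For each $i\le J'$, bring this mass up to exactly $W_i/2$ by adding one more unit, consisting of a single atom with $\eta=\frac34\theta_i$.

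List the units in increasing order of level. End the list with an atom that carries the remaining mass and has $\eta=0$. Translate the $l$th item to $10^l$. The resulting marginal $\mu$ is not random. A growing neighborhood covers its own unit first, then all earlier units, and then the later items in order. It meets every other unit in an initial or final segment.

Let $x$ be a positive point of level $j$. If a neighborhood of $x$ meets only units of level at most $j+3$, its average is at least $\theta_j/12$. This follows from (b) and (c), since $\frac23\theta_{j+3}=\theta_j/12$. Any larger neighborhood contains all these units. By (c), the integral of $\eta$ over it is at least $\frac13\sum_{i\le\min(j+3,J')}V_i$. Hence

$$s(x)\ge\min\Big\{1,\ 4\theta_j^{-1}\sum_{i\le\min(j+3,J')}V_i\Big\}=\sigma_j .$$

When $j+3>J'$, the equality holds because both sides equal one.

Let $Q$ be the distribution given by any outcome. By (a) and (A.2), its negative points of type $(j,r)$ have reach at least $p_{jr}$ and total mass at most $\varepsilon v_{jr}/\theta_j$. For $u\le\sigma_j$, no positive point of level $j$ has reach below $u$, so

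$$H_j^Q(u)\le\sum_{r\le\bar r:\,p_{jr}<u}v_{jr}/\theta_j\le H_j(u),$$

where the sum is empty if $j>J$. For $u>\sigma_j$, we have $H_j^Q(u)\le W_j/2+\varepsilon W_j\le H_j(u)$. Thus $Q\in\mathcal P(H)$ for every outcome.

*Step 5: The average excess risk.* We use a second moment argument of the kind common in minimax testing (see, e.g., Ingster and Suslina 2003). Write $\omega$ for a configuration of islands in all units, $\Pi(\omega)$ for its probability, and $\eta_\omega$ for the resulting function. Let $E_\omega$ denote expectation over a sample of size $n$ and any randomization in the classifier. Fix a classifier $d$, a batch, and a point $x$ of its tree.

Let $\Omega_x$ be the set of configurations in which $x$ lies in no moat. For $\omega\in\Omega_x$, let $S(\omega)$ be the set of retained $j$ such that the $j$-group of $x$ is empty. For $j\in S(\omega)$, let $\omega+j$ be obtained by adding the $j$-island that contains $x$. Then

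$$\Pi(\omega+j)=\Pi(\omega)\frac{p_j}{G_j},\qquad\eta_\omega(x)=\tfrac34\theta,\qquad\eta_{\omega+j}(x)=-\tfrac34\theta_j.$$

In $\omega+j$, the point $x$ lies in exactly one moat. So these configurations are all distinct, and none belongs to $\Omega_x$.

Let $L_j$ be the likelihood ratio of the sample under $\omega+j$ relative to $\omega$, and put $\Lambda=\sum_{j\in S(\omega)}\pi_jL_j$. The excess risk at $x$, averaged over $\Pi$, is at least

$$\tfrac34\theta\sum_{\omega\in\Omega_x}\Pi(\omega)E_\omega\big[\mathbf 1\{d(x)=-1\}+\Lambda\mathbf 1\{d(x)=1\}\big]\ge\tfrac34\theta\sum_{\omega\in\Omega_x}\Pi(\omega)E_\omega\min(1,\Lambda).\tag{A.6}$$

Put $\Delta_j=\eta_{\omega+j}-\eta_\omega$. Its absolute value is at most $\frac34(\phi_j+\theta)$ on the new island, at most $\frac34\theta$ on the rest of its moat, and zero elsewhere. Hence

$$\sup|\Delta_j|\le\tfrac32\phi_j,\qquad\int|\Delta_j|\,d\mu\le\tfrac34(\phi_jp_j+\theta m_j)=\frac{27I}{4\nu\phi_j}.$$

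For $j\le j'$ in the same batch, $\phi_{j'}/\phi_j=2^{j-j'}$. Using $|\eta_\omega|\le3/4$ and $\nu=32n$, we get

$$E_\omega L_jL_{j'}=\Big(1+\int\frac{\Delta_j\Delta_{j'}}{1-\eta_\omega^2}\,d\mu\Big)^n\le\exp\Big(\frac{16}7\cdot\frac{81}8\cdot\frac{I\,2^{j-j'}}{32}\Big)\le\exp(I2^{j-j'})\le1+e^I2^{j-j'}.$$

The last step uses convexity. By (A.4), for each $j\in S(\omega)$,

$$\sum_{j'\in S(\omega)}\pi_{j'}E_\omega L_jL_{j'}\le1+\sum_{j'}2^{-|j-j'|}\le4.$$

Thus $E_\omega\Lambda^2\le4E_\omega\Lambda$. Since $\min(1,z)\ge z/2-z^2/16$ for $z\ge0$, it follows that

$$E_\omega\min(1,\Lambda)\ge\frac14\sum_{j\in S(\omega)}\pi_j.$$

By independence and (A.4),

$$\Pi\{\omega\in\Omega_x,\ j\in S(\omega)\}=\frac12\prod_{j'\ne j}\Big(1-\frac{\delta_{j'}}2\Big)\ge\frac13.$$

So (A.6) is at least $\theta\sum_j\pi_j/16$. Integrating over the tree gives at least $\theta M\sum_j\pi_j/16\ge\varepsilon\sum_jy_j/32$, where the sums run over retained types.

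Finally, add over all batches. By Step 4 and (A.5),

$$R_n(H)\ge\frac\varepsilon{32}(T-C\rho).$$

Together with (A.3), this completes the proof. □

**Proof of Theorem 3:** The selection step is a standard hold-out argument (see, e.g., Boucheron, Bousquet, and Lugosi 2005). Condition on the first $m$ observations and their tie-breaking variables. For a candidate $a$, let $e_a$ be its conditional excess risk, and let $w_a$ be the mass of the set where it differs from a fixed Bayes rule. For $0<t\le1$,

$$w_a\le\mu(|\eta|\le t)+e_a/t.$$

The loss of $a$ minus the loss of the Bayes rule is a variable $Z_a\in\{-1,0,1\}$, with mean $e_a$ and second moment $w_a$. For $\lambda=t/2$, we have $Ee^{-\lambda Z_a}\le\exp(-\lambda e_a+\lambda^2w_a)$. If $\bar Z_a$ denotes the validation average, Jensen's inequality gives

$$E\max_a(e_a-\lambda w_a-\bar Z_a)\le\frac{\log(16m^2)}{\lambda m}.$$

The selected candidate $\hat a$ minimizes $\bar Z_a$, so $E\bar Z_{\hat a}\le\min_ae_a$. Combining these inequalities,

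$$Ee_{\hat a}\le2\min_ae_a+t\mu(|\eta|\le t)+\frac{4\log(16m^2)}{tm}.$$

The schedules used in the proof of Theorem 1 become candidates when truncated after stage $L$. The levels above $L$ cost at most $1/m$. Thus $E\min_ae_a\le2\Phi_{m/5000}(H^P)+1/m$, which proves (2).

If $m\ge128\cdot5000\,n$ and $P\in\mathcal P(H)$, then $\Phi_{m/5000}(H^P)\le\Phi_{128n}(H)$ and $\rho_N(P)\le C\rho_n(P)$. Theorem 2 now gives

$$\mathcal E_P(\hat d_N)\le C\{R_n(H)+\rho_n(H)+\rho_n(P)\}.$$

Both remainders are at most $2\log n/\sqrt n$, which yields (4). Taking $H=\bar H^P$ and using $\rho_n(\bar H^P)\le\rho_n(P)$ yields (3). □

**Proof of Theorem 4:** We use a two-point argument in the manner of Brown and Low (1996). Let $w=1/(80000K)$, $\theta=\theta_j\le1/2$ and $n=B\theta^{-2}$, where $B$ is a large integer. Put mass $w$ at a point $x_0$ and mass $1-w$ at a second point. Under $P_0$, let $\eta\equiv\theta$. Under $P_1$, change $\eta(x_0)$ to $-\theta$.

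All reaches equal $1$ under $P_0$, and are at least $w$ under $P_1$. Also $\sigma_j=1$. Theorem 1, with the constant sequences $t_i=1$ and $t_i=w$, gives

$$R_n(\bar H^{P_0})\le4\theta e^{-B/5000},\qquad R_n(\bar H^{P_1})\le4\theta e^{-wB/5000}.$$

For $Kn$ observations, the likelihood ratio of $P_1$ to $P_0$ has second moment $\{1+4w\theta^2/(1-\theta^2)\}^{Kn}\le e^{B/10^4}$ under $P_0$.

If $P_1\{d(x_0)=-1\}\le1/2$, then $\mathcal E_{P_1}(d)\ge w\theta/2$. Otherwise, the Cauchy–Schwarz inequality gives $\mathcal E_{P_0}(d)\ge w\theta e^{-B/10^4}/4$. Fix $B$ so large that each of these lower bounds is at least $2K$ times the corresponding bound on $R_n$. Since $\theta=(B/n)^{1/2}$ and $j\ge1$ is arbitrary, the result follows. □

**Proof of Corollary 1:** Constants here may depend on $\alpha$, $b$, $q$ and the constants in the assumptions. Put $\tau=bq$ and $a=q(1+2b)-1$. For $t_j=\ell_j/(n\theta_j^2)$,

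$$\theta_jh_j(t_j)\asymp\min\{\theta_j^{1+\alpha},\ (\ell_j/n)^\tau\theta_j^{-a}\}.\tag{A.7}$$

Choose $j_*$ with $\theta_{j_*}\asymp n^{-\tau/(1+\alpha+a_+)}$, and put $t_j=\infty$ for $j>j_*$. These levels cost $O(\theta_{j_*}^{1+\alpha})=O(\psi_n)$.

For $j\le j_*$, take $\ell_j=(2+\alpha)(1+j_*-j)$ if $a>0$, and $\ell_j=\log n$ if $a\le0$. Then $t_j$ is nondecreasing and $t_{j_*}\to0$. As $\inf_j\sigma_j>0$, we have $H_j(t_j)=h_j(t_j)$ for large $n$. If $a>0$, both parts of (1) are bounded by convergent series times $\theta_{j_*}^{1+\alpha}\asymp\psi_n$. If $a\le0$, these levels contribute $O(\psi_n)$ to the first part by (A.7), and $O(\log n/n)$ to the second. Hence $\Phi_n(H)=O(\psi_n)$, and likewise $\Phi_n(H^P)=O(\psi_n)$.

Conversely, for any $\ell>0$ and any sequence $(t_i)$, the $j$th term of (1), with $\nu=n$, is at least

$$\min\{\theta_jh_j(\ell/(n\theta_j^2)),\ V_je^{-\ell}\}.$$

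If $a>0$, take $j=j_*$ and $\ell=1$. If $a\le0$, take $\ell=(\tau/2)\log n$. Every level with $\theta_j^{1+\alpha}\ge n^{-\tau/4}$ then contributes at least a constant times $(\log n/n)^\tau\theta_j^{-a}$. Use $j=0$ when $a<0$. When $a=0$, use all these levels, whose number has order $\log n$. Thus $\Phi_n(H)\asymp\psi_n$.

Both remainders are $O\{(\log^2n/n)^{(1+\alpha)/(2+\alpha)}\}$. This is $o(\psi_n)$ when $a>0$ because $\alpha(\tau-1)<q$, and when $a\le0$ because $\tau<1/2$. Theorems 1–3 complete the proof. □

**Proof of Theorem 5:** Put $\ell=\log^2n$ and $D=\lfloor n/\ell\rfloor$. In $\mathbb R^D$, give the origin mass $1/2$ and $\eta=1$. Give each coordinate vector mass $1/(8D)$ and $\eta=-1$. Give one distant point mass $3/8$ and $\eta=1/\log n$, and let $j$ be its level.

The reach of each atom is at least its own mass. Taking $t_i=4^i/(8D)$ in (1) gives $\Phi_{m/5000}(H^P)\le(j+1)e^{-c\ell}$ for large $n$. Also $\rho_n(P)\le2\log^3n/n$. The bound for $\hat d_n$ follows from (2).

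Suppose that $k$, or $\beta_n$, is at most $20\ell$. With probability tending to one, the distant point receives at least $20\ell$ observations. The rule then decides there from at most $20\ell$ independent labels with mean $\ell^{-1/2}$. If their mean were zero, it would return $-1$ with probability $1/2$. By the Cauchy–Schwarz inequality, its error probability is at least $(1-1/\ell)^{20\ell}/4$. So its excess risk is at least $c/\log n$.

Suppose instead that $k$, or $\beta_n$, exceeds $20\ell$, and consider a coordinate vector. With probability tending to one, it receives $g\le\ell$ observations, the origin receives at least $0.45n$, and the sample has at most $0.35n$ negative labels. Every vote among more than $2g$ neighbors is then positive, so the fixed-$k$ rule errs.

On the same event, the strength of the negative class never exceeds $1-2^{-g-1}$. With $\lceil20\ell\rceil$ neighbors, Hoeffding's inequality shows that the positive class has strength at least $1-e^{-8\ell}$, which is larger. So the maximum strength rule also errs. In both cases, the excess risk is at least $1/8-o(1)$. □
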